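# A Short Proof of the Factor 2 for Fair Allocation of Unit Size Resources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Resources of unit size and different costs are to be divided among tasks with different demands, and there are enough resources to meet all demands. The objective is the largest ratio between what a task pays and what it would pay in isolation. Mukherjee et al. obtained a $2+O(\epsilon)$ approximation for this problem by LP rounding. We give an elementary proof of their theorem, with factor exactly 2. Given a guess of the optimum, the tasks are served in order of demand, and each takes the most expensive window of consecutive free resources that costs at most twice its budget. One induction shows that no task gets stuck if the guess is at least the optimum. The proof uses no linear program, fractional allocation or matching theorem.**

***Keywords*—Resource allocation, Approximation algorithm, Greedy algorithm, Sliding window**

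## I. Introduction

We consider a system in which several tasks draw on one pool of indivisible resources of different costs. A task that is alone takes the cheapest resources that meet its demand, and the amount it pays is its *isolation cost*. When tasks compete, as tenants do for the machines of a data center, some of them must accept more expensive resources. Mukherjee et al. [7] proposed to share this burden by minimizing the largest factor by which a task exceeds its isolation cost. For unit size resources they showed that the problem is strongly NP-hard, and their main theorem [7, Theorem 6] is a polynomial time $2+O(\epsilon)$ approximation.

This paper proves that theorem by comparing a greedy allocation directly with an optimal one. The comparison rests on one fact: any $d$ resources from a sorted list cost at least as much as the first $d$, and at most as much as the last $d$.

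### A. Problem Definition and System Model

We use the unit size model of [7]. There are $n$ resources with positive rational costs, which we scale to integers and sort so that $1\le c_1\le\dots\le c_n$. We picture the resources from left to right in this order, and write $c(S)$ for the total cost of a set $S$. There are $m$ tasks with positive integer demands $D_1\le\dots\le D_m$, where $\sum_j D_j\le n$. The isolation cost of task $j$ is $I_j=c_1+\dots+c_{D_j}$, so $I_1\le\dots\le I_m$.

An *allocation* gives the tasks disjoint sets of resources, with $D_j$ resources for task $j$. (Giving a task more than its demand never helps.) If task $j$ pays $C_j$ for its set, the *ratio* of the allocation is $\max_j C_j/I_j$. The smallest possible ratio is denoted by $\gamma^*$. Since $D_j\le I_j\le C_j\le D_jc_n$, we have $1\le\gamma^*\le c_n$.

### B. Related Work

The proof in [7] guesses the ratio and solves a linear program, pruned in the manner of Lenstra et al. [6]. It transforms the solution until each resource is used either fully or not at all. It then rounds the solution by a procedure modeled on Shmoys and Tardos [9], and bounds the cost by a charging argument.

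The shortest earlier route that we know goes through scheduling. Regard the $\sum_j D_j$ cheapest resources as jobs, and task $j$ as a machine of speed $I_j$ that accepts at most $D_j$ jobs. Saha and Srinivasan [8, Theorem 2.3] give a 2-approximation for the makespan under such capacities, even on unrelated machines, and note that it also follows from [9]. Thus the factor 2 itself is not new. They include a short proof, due to a referee, which starts from an LP solution, encloses it in a polytope defined by rounded prefix sums, shows that this polytope is integral, and passes to a vertex. In contrast, we need neither an LP solution nor an integrality argument. We do use that all tasks see the same costs, so our proof does not cover unrelated machines.

For machines of equal speed with individual capacities, Kellerer and Kotov [4] give a $3/2$-approximation and Chen et al. [1] give an approximation scheme. In the present problem, the speeds are equal only when the demands are equal.

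Several ingredients of our algorithm are known. Kling et al. [5] slide a window over jobs sorted by resource requirement, to schedule identical processors that share a divisible resource. Hummel and Hetland [3] fill bundles under cardinality limits common to all agents by exchanging one item at a time, so that a target is overshot by at most one item. Searching over a guess with a relaxed decision procedure is the dual approximation method of Hochbaum and Shmoys [2], and the threshold that separates our two cases is the pruning threshold of [6]. The part we have not seen elsewhere is invariant (1) below, which makes the window rule work when both demands and budgets vary across tasks.

### C. Our Contributions

For unit size resources that suffice to meet all demands, we show the following.

1) A sliding window rule, combined with binary search, is a polynomial time 2-approximation. This gives a self-contained proof of [7, Theorem 6].
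2) The same rule succeeds for every guess at which the LP of [7] is feasible. This recovers the guarantee relative to the LP [7, Theorem 5], without solving it.

### D. Organization of the Paper

Section II contains the algorithm and the entire proof of the main theorem. Section III derives the guarantee relative to the LP, and Section IV concludes.

## II. Sliding Window Algorithm

In this section, we fix a guess $\gamma>0$ and give task $j$ the *budget* $B_j=\gamma I_j$. Note that $B_1\le\dots\le B_m$. We describe an algorithm that never charges a task more than twice its budget, show that it serves all tasks if $\gamma\ge\gamma^*$, and then search for $\gamma$.

### A. Description of the Algorithm

*Definition 1:* A resource is *free* if it has not yet been allocated. A *window* for task $j$ is a set of $D_j$ consecutive entries in the left-to-right list of free resources. A *block* is a maximal interval of $\{1,\dots,n\}$ consisting of allocated resources.

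> **Algorithm 1:** Sliding window allocation for a guess $\gamma$.
>
> For $j=1,\dots,m$: allocate to task $j$ its rightmost window $W_j$ of cost at most $2B_j$. If there is no such window, stop and report failure.

A window may skip over allocated resources. For example, take costs $1,1,2,3,5,8$, demands $1,2,3$ and $\gamma=3$, so that the limits $2B_j$ are $6,12,24$. The first task takes the resource of cost 5, the second takes those of costs 3 and 8, and the third takes the rest.

*Observation 2:* The resources of each served task lie in a single block. Hence the tasks in a block $J$ have total demand $|J|$.

This holds because a window skips no free resource, and allocated resources are never released.

### B. Cost Incurred in a Block

The idea is that the tasks in each block together pay at least what they pay in an optimal allocation. This leaves enough cheap resources for the next task.

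*Lemma 3:* If $\gamma\ge\gamma^*$, then Algorithm 1 serves every task.

*Proof:* Fix an optimal allocation, and let $C_k^*\le B_k$ be the cost of task $k$ in it. For a block $J$, let $C^*(J)$ be the sum of $C_k^*$ over the tasks $k$ that the algorithm has placed in $J$. We show by induction on $j$ that task $j$ is served, and that afterwards

$$C^*(J)\le c(J)\qquad\text{for every block } J. \tag{1}$$

Initially there are no blocks. Suppose that tasks $1,\dots,j-1$ have been served and that (1) holds.

**Step 1: Task $j$ is served.** At least $D_j$ resources are free. Let $L$ be the leftmost window and $t$ its last resource. Then $\{1,\dots,t\}$ is the disjoint union of $L$ and some blocks $J_1,\dots,J_r$, possibly none. Task $j$ and the tasks in these blocks have total demand $t$. In the optimal allocation they therefore pay at least $c_1+\dots+c_t$, that is,

$$c(L)+\sum_{h=1}^r c(J_h)\;\le\; C_j^*+\sum_{h=1}^r C^*(J_h).$$

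By (1), $c(L)\le C_j^*\le B_j$. Hence $W_j$ exists.

**Step 2: The invariant is preserved.** Allocating $W_j$ creates one new block $J$, the union of $W_j$ and zero or more old blocks. All other blocks are unchanged. Let $e=\max J+1$. Either $e=n+1$, or $e$ is the first free resource to the right of $W_j$.

*Case 1: $e\le n$ and $c_e\le B_j$.* Replacing the first resource of $W_j$ by $e$ gives the next window to the right, which costs more than $2B_j$ by the choice of $W_j$. Thus $c(W_j)>2B_j-c_e\ge B_j\ge C_j^*$. Adding (1) for the old blocks inside $J$ gives (1) for $J$.

*Case 2: $e=n+1$ or $c_e>B_j$.* Every task $k$ in $J$ has $k\le j$, so $C_k^*\le B_k\le B_j$. The optimal allocation therefore gives these tasks only resources from $\{1,\dots,e-1\}$, and it gives them $|J|$ resources in total. Since $J$ consists of the last $|J|$ resources of this set, $C^*(J)\le c(J)$. ■

### C. Approximation Ratio of the Algorithm

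*Theorem 4:* Suppose that the resources have unit size and $\sum_j D_j\le n$. For any $0<\epsilon\le1$, an allocation of ratio less than $2\gamma^*+2\epsilon\le(2+2\epsilon)\gamma^*$ can be found with $1+\lceil\log_2(c_n/\epsilon)\rceil$ runs of Algorithm 1. The choice $\epsilon=1/(2I_m^2)$ gives ratio at most $2\gamma^*$ in polynomial time.

*Proof:* We maintain a number $\ell<\gamma^*$ and a guess $u$ for which the algorithm has succeeded. Start with $\ell=0$ and a run at $u=c_n$, which succeeds by Lemma 3. Repeatedly run the algorithm at the midpoint of $[\ell,u]$. If it succeeds, move $u$ to the midpoint. If it fails, the midpoint is below $\gamma^*$ by Lemma 3, and we move $\ell$ there. After $\lceil\log_2(c_n/\epsilon)\rceil$ halvings, $u\le\ell+\epsilon<\gamma^*+\epsilon$. The allocation found at $u$ has ratio $\rho\le2u<2\gamma^*+2\epsilon$.

Both $\rho$ and $2\gamma^*$ are fractions with denominators at most $I_m$. So $\rho>2\gamma^*$ would imply $\rho-2\gamma^*\ge1/I_m^2$, which is impossible when $\epsilon=1/(2I_m^2)$.

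Each task finds its window in one pass with a running sum, so a run takes $O(mn)$ arithmetic operations. Since $I_m\le nc_n$, the number of runs and the bit lengths of the guesses are polynomial for this choice of $\epsilon$. ■

## III. Guarantee Relative to the LP

In this section, we show that the proof of Lemma 3 also works against a fractional allocation. For unit sizes and a guess $\gamma$, the LP of [7] asks for $x_{i,j}\ge0$, with $x_{i,j}=0$ whenever $c_i>B_j$, such that

$$\sum_i c_ix_{i,j}\le B_j\ \ \forall j,\qquad \sum_i x_{i,j}\ge D_j\ \ \forall j,\qquad \sum_j x_{i,j}\le1\ \ \forall i.$$

*Theorem 5:* For unit size resources, if this LP is feasible for $\gamma$, then Algorithm 1 returns an allocation in which every task $j$ pays at most $2\gamma I_j$.

*Proof:* Take a feasible $x$, and scale down the variables of each task $k$ so that $\sum_i x_{i,k}=D_k$. Repeat the proof of Lemma 3 with $C_k^*=\sum_i c_ix_{i,k}\le B_k$. Apart from this inequality, the optimal allocation was used only in Step 1 and in Case 2, each time to bound the total cost of a set $T$ of tasks.

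Let $d$ be the total demand of $T$, and put $y_i=\sum_{k\in T}x_{i,k}$. The weights $y_i$ lie in $[0,1]$ and sum to $d$, and $\sum_{k\in T}C_k^*=\sum_i c_iy_i$. Moving weight to the left cannot increase this sum, so it is at least $c_1+\dots+c_d$. This is the bound needed in Step 1.

In Case 2, every $i\ge e$ and $k\in T$ satisfy $c_i>B_j\ge B_k$, so $y_i=0$ for $i\ge e$. Moving weight to the right cannot decrease the sum, so it is at most $c_{e-d}+\dots+c_{e-1}=c(J)$. ■

The integrality gap of this LP tends to 2 [7, Theorem 7], so the constant in Theorem 5 cannot be lowered.

## IV. Concluding Remarks

For unit size resources, the factor 2 for fair allocation follows from one greedy rule and one invariant. The proof of Lemma 3 uses only that the tasks are served in non-decreasing order of budget and that some allocation meets all budgets. It therefore also applies when the isolation costs are replaced by arbitrary positive weights and the tasks are ordered by weight. We leave open whether a comparably simple rule achieves a factor below 2 against the integral optimum.

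## References

[1] L. Chen, K. Jansen, W. Luo, and G. Zhang. An efficient PTAS for parallel machine scheduling with capacity constraints. In *Combinatorial Optimization and Applications (COCOA)*, 2016.

[2] D. S. Hochbaum and D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *Journal of the ACM*, 34(1):144–162, 1987.

[3] H. Hummel and M. L. Hetland. Maximin shares under cardinality constraints. arXiv:2106.07300.

[4] H. Kellerer and V. Kotov. A 3/2-approximation algorithm for $k_i$-partitioning. *Operations Research Letters*, 39(5):359–362, 2011.

[5] P. Kling, A. Mäcker, S. Riechers, and A. Skopalik. Sharing is caring: multiprocessor scheduling with a sharable resource. In *Proceedings of the 29th ACM Symposium on Parallelism in Algorithms and Architectures (SPAA)*, pages 123–132, 2017.

[6] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46(3):259–271, 1990.

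[7] K. Mukherjee, P. Dutta, G. Raravi, T. Balasubramaniam, K. Dasgupta, and A. Singh. Fair resource allocation for heterogeneous tasks. In *IEEE International Parallel and Distributed Processing Symposium (IPDPS)*, 2015.

[8] B. Saha and A. Srinivasan. A new approximation technique for resource-allocation problems. arXiv:1001.1470. Preliminary version in *Innovations in Computer Science (ICS)*, 2010.

[9] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62(3):461–474, 1993.
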